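\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\quad}

\title{DesignAPT: The Sharp Budget Threshold for the\\ High-Dimensional Thresholding Linear Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with exact leading constants, how the optimal error probability of a thresholding linear bandit depends on the budget $T$ when many arms lie near the threshold. For $K$ random arms in dimension $d$, under mild conditions on the gaps $\Delta_i$, the error stays near one until $T=2H_d\log N$ and then falls as $N\exp(-(1+o(1))T/2H_d)$. Here $N$ is the effective number of borderline arms, and
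\[
H_d=\sum_i\Big(\frac1{\Delta_i^2}-\frac{\Delta_i^2}{g^4}\Big)_+,
\qquad\text{where}\quad \sum_i\min\Big(1,\frac{\Delta_i^2}{g^2}\Big)=\sqrt{K(K-d)}.
\]
The same law, with the fixed-confidence characteristic time in place of $2H_d$, holds for every arm set whose features save at most a constant factor. The upper bounds need no knowledge of the gaps. The lower bounds are local and hold for all adaptive algorithms. We also find the exact threshold of LinearAPT on random instances. It is smaller than its known guarantee by a factor of order $d$, but it is not optimal.
\end{abstract}

\section{Introduction}

A thresholding bandit asks which of $K$ arms have mean above a level $\tau$, up to a precision $\epsilon$. Without structure, its difficulty is measured by $H=\sum_i\Delta_i^{-2}$, where $\Delta_i=|\mu_i-\tau|+\epsilon$. In the Thresholding Linear Bandit (TLB) problem the means are linear in known $d$-dimensional features, so each pull says something about every arm. The basic question is how much budget this saves.

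Wu, Tsai and Lin \cite{wu} posed the question for a fixed budget and proposed LinearAPT. Their guarantee becomes informative only when $T$ is of order $dH\log T$. This is worse than ignoring the features, although their experiments indicate that the features help. They left open a lower bound, and asked whether the fixed-confidence lower bound carries over.

In their synthetic experiments the arms are random and $K$ is comparable to $d$. The entire benefit of the features is then a constant factor, which bounds with unspecified constants cannot detect. Error exponents as $T\to\infty$ do not settle the matter either, since they miss the budget at which the error begins to fall. We find both constants. The results are the following.
\begin{itemize}
\item For arbitrary arm sets we give an algorithm, DesignAPT, and a lower bound, valid at every budget (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Both read $\log N-T/(2\rho+o(H))$, where $2\rho$ is the fixed-confidence characteristic time and $N=H\epsilon^2$.
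\item For random arms we solve the design problem defining $\rho$ in closed form, simultaneously for all instances (Theorem~\ref{thm:random}). This gives the sharp error curve for $K$ ranging from $(1+c)d$ to $\exp(d^{o(1)})$.
\item We compute the thresholds of LinearAPT and of uniform sampling (Theorem~\ref{thm:apt}). LinearAPT lies strictly between the optimum and uniform sampling.
\end{itemize}

\section{Related Works}

\subsection{Unstructured Thresholding Bandit Problems}
APT \cite{locatelli} has error exponent of order $T/H$, which is optimal up to a constant. Ouhamma et al.\ \cite{ouhamma} prove the exponent $T/8H$ for a variant that answers when its smallest index is largest, and we borrow this device. A logarithmic correction to the APT index appears in \cite{tao}. In best-arm identification, the analogue of our $\log N$ is the gap entropy, whose role is now known up to constants \cite{aronow}.

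\subsection{Structured Thresholding Bandit Problems}
The fixed-confidence complexity of TLB, as the error tends to zero on a fixed instance, is studied in \cite{degenne20,rivera}. Sampling from a design fitted to estimated gaps is standard in linear pure exploration \cite{soare,fiez}. At moderate confidence, the guarantees of \cite{katz} for linear identification and the reduction from fixed budget to fixed confidence in \cite{bala} lose constant and logarithmic factors. For best-arm identification, no fixed-budget algorithm matches the best static allocation on all instances \cite{degenne23,goldberger}. We know of no earlier instance-dependent budget threshold with an exact constant for TLB.

\subsection{Level Set Estimation and High-Dimensional Design}
Mason et al.\ \cite{mason} give fixed-confidence algorithms for level sets that are optimal up to logarithms. Exact high-dimensional results for data selection concern average errors. They use the replica method \cite{cui19} or treat specific two-stage procedures \cite{cuilu}. The equation $\sum_in_i/(n_i+s)=d$ behind our formula is classical for weights chosen independently of a random matrix \cite{tse}. We need it for all weights at once, with very few exceptional arms.

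\section{Problem Definition}

\begin{table}[h]
\centering
\begin{tabular}{rl}
\toprule
$K,\ d,\ T$ & number of arms, dimension, budget\\
$\Delta_i,\ H$ & gap $|\mu_i-\tau|+\epsilon$ and unstructured complexity $\sum_i\Delta_i^{-2}$\\
$N$ & effective number of borderline arms, $H\epsilon^2$\\
$p_i(n)$ & precision of arm $i$ under the design $n$\\
$\rho,\ H_d$ & linear complexity and its closed form for random arms\\
$\Lambda$ & $2\log K$\\
\bottomrule
\end{tabular}
\caption{Notation. The constants $c,C>0$ may change from line to line.}
\end{table}

\subsection{Linear Bandit}
The arms are known nonzero vectors $x_1,\dots,x_K$ spanning $\mathbb R^d$. Pulling arm $i$ returns $\mu_i=\langle x_i,\theta\rangle$ plus independent, centered, $1$-sub-Gaussian noise. All lower bounds use $\mathcal N(0,1)$ noise.

A \emph{design} is a vector $n\in\mathbb R_+^K$, and its size is $\|n\|_1$. Put $V(n)=\sum_in_ix_ix_i^\top$ and
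\[
p_i(n)=\min\{w^\top V(n)w:\langle x_i,w\rangle=1\},\qquad
\cost(P)=\min\{\|n\|_1:\ p_i(n)\ge P_i\ \ \forall i\}.
\]
When $V(n)$ is invertible, $p_i(n)=1/\|x_i\|^2_{V(n)^{-1}}$.

We speak of \emph{random arms} when $d\to\infty$, $(1+c)d\le K\le\exp(d^{o(1)})$, and the variables $\sqrt d\,x_{ij}$ are i.i.d.\ from a fixed law with mean zero and variance one that satisfies a logarithmic Sobolev inequality. Gaussian and uniform entries qualify.

\subsection{Thresholding Bandit}
Let $\epsilon>0$. After $T$ pulls the learner labels each arm as above or below. The loss $\mathcal L(T)$ is one if some arm with $\mu_i\ge\tau+\epsilon$ or $\mu_i<\tau-\epsilon$ is mislabeled, and zero otherwise. Define
\[
\rho=\cost\big((\Delta_i^{-2})_i\big),\qquad N=\sum_i\frac{\epsilon^2}{\Delta_i^2},\qquad
D=\frac1H\sum_i\Delta_i^{-2}\log\frac{\Delta_i}{\epsilon}.
\]
The number $2\rho$ is the characteristic time in \cite{degenne20,rivera}.

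We consider sequences of instances in which $K,d,\tau,\epsilon,\theta$ and the arms may all vary. A sequence is \emph{regular} if
\[
N\to\infty,\qquad D=o(\log N),\qquad K=o(H\log N).
\]
It is \emph{dense} if, for each fixed $\beta>0$, there are $\Omega(N)$ arms with $\Delta_i\le(1+\beta)\epsilon$.

For example, fixed $\tau,\epsilon$, bounded means and $K\to\infty$ give a regular sequence for any arms. As a second example, take Gaussian arms, a deterministic $\theta$ with $\|\theta\|^2=d$, a fixed $\tau$, and $\epsilon\le1$ with $K\epsilon\to\infty$. The means are then i.i.d.\ standard normal. In probability, $N\asymp K\epsilon$ and $D=O(1)$, and the sequence is regular and dense.

An algorithm can always guess the labels of one instance, so a lower bound must involve a neighborhood. For $\eta\le1/4$, let
\[
\mathcal B_\eta(\theta)=\big\{\theta':\ |\langle x_i,\theta'-\theta\rangle|\le\eta\Delta_i\text{ for all but at most }\eta N\text{ arms}\big\}.
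\]
On this set the vector $(\Delta_i^{-2})_i$ moves by at most $5\eta H$ in $\ell_1$. Hence $H$ and $\rho$ move by at most $5\eta H$ (Lemma~\ref{lem:basic}), and $D$ remains $O(D+1)$. The neighbors are therefore regular too.

\section{Algorithm}

\subsection{DesignAPT}
An estimate $\hat\mu$ carrying weight $q>0$ has index
\[
B(q,\hat\mu)=\frac{q\,(|\hat\mu-\tau|+\epsilon)^2}{\log(e+T/q)}.
\]

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: DesignAPT}, with tolerance $\alpha\in(0,1/20]$ and budget $T\ge K/\alpha$.
\begin{enumerate}
\item \emph{Pilot.} Pull each arm once. Until $\lfloor\alpha T\rfloor$ pulls are made, pull an arm of smallest index, computed from its own count and sample mean. Let $k$ be the vector of final counts.
\item \emph{Design.} Let $n^*$ attain $\cost(k)$, and put $\kappa=(1-3\alpha)T/(\cost(k)+\alpha\|k\|_1)$. Pull arm $i$ exactly $n_i=\lceil\kappa(n_i^*+\alpha k_i)\rceil$ times. Let $\hat\mu_i$ be its least-squares fitted value from this stage alone, and put $q_i=\kappa k_i$.
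\item \emph{Repair.} Until the budget ends, pull an arm minimizing $B(q_i,\hat\mu_i)$. On reward $r$, set $\hat\mu_i\gets(q_i\hat\mu_i+r)/(q_i+1)$ and $q_i\gets q_i+1$.
\item Label each arm by comparing with $\tau$ the estimate at which its index was largest in stage 3, the initial estimate included.
\end{enumerate}
\end{minipage}}
\end{center}

The pilot counts are nearly proportional to $\Delta_i^{-2}$, so they serve as precision targets. The design stage meets these targets as cheaply as the features allow. The repair stage spends direct pulls on the few arms that were misjudged. The only optimization is one convex program.

\subsection{Theoretical Bound}
Three lemmas are used in the proofs. When $\theta$ has a Gaussian law, we write $m_i$ and $1/p_i$ for the mean and variance of $\mu_i$, we write $R_{ij}$ for the correlation of $\mu_i$ and $\mu_j$, and we put $\hat\Delta_i=|m_i-\tau|+\epsilon$.

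\begin{lemma}\label{lem:basic}
(i) The function $\cost$ is monotone, positively homogeneous and $1$-Lipschitz in $\ell_1$. In particular $\rho\le H$.
(ii) If $\theta$ is Gaussian with precision matrix $V\succeq V(n)$, then $\sum_j(n_j/p_j)R_{ij}^2\le1$ for every $i$.
\end{lemma}
\begin{proof}
Each $p_i$ is homogeneous and satisfies $p_i(n+n')\ge p_i(n)+n_i'$, which gives (i). Part (ii) restates $\sum_jn_j(x_j^\top V^{-1}x_i)^2\le x_i^\top V^{-1}x_i$.
\end{proof}

\begin{lemma}\label{lem:error}
Fix $\beta\le1/10$, and let $\theta$ be Gaussian. Suppose every arm $i$ in a set $S$ has $p_i\hat\Delta_i^2\le b^2$, and $|R_{ij}|>\beta$ for at most $\Gamma$ arms $j\in S$. As $b\to\infty$, every labeling has loss one with probability at least
\[
(1-o(1))\min\big\{1,\ (|S|/\Gamma)\,e^{-(1+7\beta)b^2/2}\big\}.
\]
\end{lemma}
\begin{proof}
Greedily choose $S'\subseteq S$ with $|S'|\ge|S|/\Gamma$ and pairwise $|R_{ij}|\le\beta$. Arm $i$ is mislabeled if $\pm\sqrt{p_i}(\mu_i-m_i)>b$, where the sign is determined by its label. By Slepian's inequality, the maximum of these variables over $S'$ stochastically dominates $\sqrt\beta\,G_0+\sqrt{1-\beta}\max_{i\in S'}G_i$, for independent standard normal $G_0,G_i$. The latter exceeds $b$ when $G_0\ge-\beta b$ and $\max_iG_i>(1+3\beta)b$. The claim follows because $\Prob(G_i>(1+3\beta)b)\,e^{(1+7\beta)b^2/2}\to\infty$.
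\end{proof}

The next lemma says that under any design, almost every random arm receives the same number $s$ of free pulls from the others.

\begin{lemma}\label{lem:rigid}
Let the arms be random and fix $A\ge1$. With probability tending to one, the following holds for all designs with $\|n\|_1\le Ad$. Put $V=\Lambda^{-1}I+V(n)$, $p_i=1/\|x_i\|^2_{V^{-1}}$ and $s=d/\tr V^{-1}$. Then
\begin{enumerate}
\item[(a)] $n_i\le p_i\le n_i+C\Lambda$ for all $i$, and $s\le\|n\|_1/d+o(1)$;
\item[(b)] $p_i=(1+O(1/\Lambda))(n_i+s)$ for all but $\Lambda^C$ arms;
\item[(c)] $\sum_in_i/(n_i+s)=d\,(1-1/(\Lambda s))+o(d)$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:rigid}. \end{proof}

In the first two theorems the arm sets are arbitrary and $\eta\in(0,1/4]$ is fixed. The bounds hold for all sufficiently late members of a regular sequence, and for every $T$.

\begin{theorem}\label{thm:upper}
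DesignAPT with $\alpha=\eta/20$ satisfies
\[
\E[\mathcal L(T)]\le\exp\Big\{\log N-\frac{T}{2(\rho+\eta H)}\Big\}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. For $T<K/\alpha$ the bound exceeds one, and any output will do. \end{proof}

\begin{theorem}\label{thm:lower}
If $\rho>\eta H$, then every algorithm, even one that is told $\theta$, satisfies
\[
\sup_{\theta'\in\mathcal B_\eta(\theta)}\E_{\theta'}[\mathcal L(T)]\ \ge\ \min\Big\{1-\eta,\ \exp\Big\{\log N-\frac{T}{2(\rho-\eta H)}\Big\}\Big\}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\begin{theorem}\label{thm:random}
Let the arms be random. Let $g>0$ be the solution of $\sum_i\min(1,\Delta_i^2/g^2)=\sqrt{K(K-d)}$, and put
\[
H_d=\sum_i\big(\Delta_i^{-2}-\Delta_i^2/g^4\big)_+ .
\]
The following holds on events of probability tending to one that depend only on the arms.
\begin{enumerate}
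\item[(a)] $\rho=(1+o(1))H_d$, uniformly over all vectors of positive gaps.
\item[(b)] Let the instances be regular, and suppose that $K=O(d)$ or that they are dense. If $N=O(d)$, the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $(1\pm\eta)H_d$ in place of $\rho\pm\eta H$, for a small enough fixed $\alpha$. If $N/d\to\infty$, the same two bounds hold, and the upper one is attained by a non-adaptive design.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:random}. \end{proof}

\subsection{Analysis}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Scenario & $\log\E[\mathcal L(T)]$, leading terms & Direction\\
\midrule
Unstructured \cite{ouhamma} & $\log(K\sqrt T)-T/(8H)$ & upper\\
Linear, LinearAPT \cite{wu} & $\log T-T/(16dH)$ & upper\\
Linear, any arms (Theorems \ref{thm:upper}, \ref{thm:lower}) & $\log N-T/(2\rho+o(H))$ & upper and lower\\
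Linear, random arms (Theorem \ref{thm:random}) & $\log N-(1+o(1))T/(2H_d)$ & upper and lower\\
\bottomrule
\end{tabular}
\caption{Fixed-budget bounds. Each expression is to be capped at zero.}
\end{table}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match whenever $\rho=\Omega(H)$. The Kiefer--Wolfowitz theorem \cite{kw} says that $\cost(1,\dots,1)=d$, so $\rho\ge d/\max_i\Delta_i^2$. The two bounds therefore match for every arm set with $K=O(d)$, bounded means and fixed $\tau,\epsilon$. The budget needed for error $\delta\le1/2$ is then $(2+o(1))\rho\log(N/\delta)$. Thus the fixed-confidence constant does carry over, with $\log(N/\delta)$ in place of $\log(1/\delta)$. The extra term cannot be avoided, since below $2\rho\log N$ the error tends to one.

For random arms the features enter only through $d$, and an asymptotically optimal design is explicit:
\[
n_i\ \propto\ \big(1-\sqrt{1-d/K}\big)\,g^{-2}+\big(\Delta_i^{-2}-g^{-2}\big)_+ .
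\]
This is uniform sampling plus an APT allocation on the arms with gap below $g$. Equal gaps give $H_d=d/\Delta^2$. If at most $d/2$ arms carry almost all of $H$, then $H_d\sim H$ by \eqref{eq:Hdlower} below, and the features are worth nothing to first order.

\section{Comparison with Baselines}

\subsection{Setup}
In place of simulations, we compute the limit of an experiment like the synthetic one in \cite{wu}. The arms are random with $d/K\to\gamma\in(0,1)$. The parameter $\theta\sim\mathcal N(0,I)$ is independent of them, the noise is Gaussian, and $\tau,\epsilon$ are fixed. The loss is averaged over all this randomness. A method \emph{has threshold} $\kappa_0$ if, for $T\sim2\kappa K\log K$, its expected loss tends to zero when $\kappa>\kappa_0$ and to one when $\kappa<\kappa_0$.

\subsection{Baseline}
Both baselines label by the ridge estimate with $V_0=I$, which here is the posterior mean. \emph{LinearAPT} pulls each arm once and then pulls an arm minimizing $\sqrt{T_i}\,\hat\Delta_i$, where $T_i$ is its count. \emph{Uniform} pulls the arms in rotation.

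\subsection{Results}
Let $\Delta=|G-\tau|+\epsilon$ with $G$ standard normal. Define $g,z>0$ and $h,h_*$ by
\[
\E\min\Big(1,\frac{\Delta^2}{g^2}\Big)=\sqrt{1-\gamma},\quad
\E\frac1{1+z\Delta^2}=\gamma,\quad
h=\E\Delta^{-2},\quad h_*=\E\Big(\frac1{\Delta^2}-\frac{\Delta^2}{g^4}\Big)_+ .
\]

\begin{theorem}\label{thm:apt}
LinearAPT has threshold $h/(1+z\epsilon^2)$, and Uniform has threshold $\gamma/\epsilon^2$. For $\kappa>h_*$ the loss of DesignAPT with small $\alpha$ tends to zero. For $\kappa<h_*$ the loss of every algorithm tends to one. Moreover
\[
h_*<\frac{h}{1+z\epsilon^2}<\min\Big\{h,\frac{\gamma}{\epsilon^2}\Big\}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:apt}. \end{proof}

The value $h$ corresponds to $\rho=H$, that is, to arms without shared features. LinearAPT thus improves on both the unstructured optimum and uniform sampling, in line with the experiments of \cite{wu}. It needs a budget of order $K\log K$, whereas the guarantee in \cite{wu} requires order $K^2\log K$.

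\section{Conclusion}
In the regimes studied here, the optimal fixed-budget error of TLB is determined by the characteristic time and the number of borderline arms. For random arms the characteristic time is an explicit function of the gaps and the dimension.

Our results are asymptotic in $N$ and require $\epsilon>0$. For non-random arm sets with $\rho=o(H)$, they show only that a budget $o(H\log N)$ suffices. Theorem~\ref{thm:apt} is an average over $\theta$. Sharp thresholds for strongly correlated arms, and for gaps spread over polynomially different scales, are not obtained here.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
It suffices to treat an arbitrary sequence of budgets with $T\ge2(\rho+\eta H)\log N$. Put $L=T/H$. Then $L\ge2\eta\log N$ and $K=o(T)$. Let
\[
\pi_i=\frac1{H\Delta_i^2}\le\frac1N,\qquad t_i=T\pi_i=\frac L{\Delta_i^2},\qquad r_i=\frac{\log(1/\pi_i)}{\log N}\ge1 .
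\]
We have $\sum_i\pi_i=1$ and $\sum_it_i(r_i-1)=2TD/\log N=o(T)$. We write $Y\ll y$ if $\Prob(Y>xy)=e^{-\omega(L)}$ for every fixed $x>0$. An index is \emph{at level $u$} if it is at least $uL/\log N$. All levels below lie in a fixed compact subset of $(0,\infty)$.

\step{Step 1: Three estimates}
In stages 1 and 3, the estimate of arm $i$ at weight $q$ satisfies
\[
q(\hat\mu_i-\mu_i)=M_q:=q_i^0e_i+S_{q-q_i^0}.
\]
Here $q_i^0$ and $e_i$ are the initial weight and error, with $q_i^0=0$ in stage 1. The variable $S_j$ is the sum of the first $j$ terms of an infinite noise sequence reserved for this arm and stage. Given stage 1, the least-squares error $e_i$ is sub-Gaussian with variance proxy $1/p_i(n)\le1/q_i^0$. So in both stages $\exp(aM_q-a^2q/2)$ is a supermartingale of mean at most one, for every real $a$.

Apply the maximal inequality on the blocks $\bar q(1+\alpha)^{-j-1}<q\le\bar q(1+\alpha)^{-j}$ and sum over $j\ge0$. For $\bar q\le T$ and $v$ bounded away from zero, this gives
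\begin{equation}\label{eq:peel}
\Prob\big(\exists q\le\bar q:\ M_q^2\ge vq\log(T/q)\big)\le C(\bar q/T)^{v/(2+2\alpha)} .
\end{equation}

Next, let $Y_i\ge0$ be independent with $\E e^{Y_i}\le3$. Since $N\pi_i\le1$, Jensen's inequality gives $\E\exp(N\sum_i\pi_iY_i)\le3^N$. As $N,L\to\infty$, it follows that
\begin{equation}\label{eq:sum}
\textstyle\sum_i\pi_iY_i\ll L .
\end{equation}

Finally, fix $\beta\le1/10$. Suppose $q\ge(1+4\beta)ur_it_i$ and $|\hat\mu_i-\mu_i|\le\beta\Delta_i$. Then the index is at level $u$, because $\log(e+T/q)\le(1+o(1))r_i\log N$ and $(1+4\beta)(1-\beta)^2>1$. Let $Z_i=\sup_{j\ge0}(\Delta_i|S_j|-\beta j\Delta_i^2/2)$, so that
\[
|M_q|\le\beta q\Delta_i/2+Z_i/\Delta_i+q_i^0|e_i|.
\]
The number $\sigma_i$ of pulls after which arm $i$ first reaches level $u$ therefore satisfies
\begin{equation}\label{eq:sigma}
\sigma_i\le\big((1+4\beta)ur_it_i-q_i^0\big)_++\frac2\beta\Big(\frac{Z_i}{\Delta_i^2}+\frac{q_i^0|e_i|}{\Delta_i}\Big)+1 .
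\end{equation}
The maximal inequality gives $\Prob(Z_i>x)\le2e^{-\beta x}$. Thus \eqref{eq:sum} applies to $Y_i=\beta Z_i/2$, and $\sum_iZ_i/\Delta_i^2\ll T$.

An arm at level $u$ is not pulled while another arm is below it, and an index changes only when its arm is pulled. So all arms reach level $u$ whenever $\sum_i\sigma_i$ fits in the budget of the stage.

\step{Step 2: The pilot learns the gaps}
Take $u=(1-5\beta)\alpha$ and $v=uL/\log N$. By \eqref{eq:sigma}, $\sum_i\sigma_i\le\lfloor\alpha T\rfloor$ with probability $1-e^{-\omega(L)}$. In that case $k_i\ge\sigma_i$ for all $i$.

Let $E_i$ be the event $\sigma_i\le(1-\beta)^2ut_i$. For $q\le(1-\beta)^2ut_i$ we have $T/q\ge N$, so $\sqrt q\,\Delta_i\le(1-\beta)\sqrt{v\log(T/q)}$. Reaching level $u$ at such a weight forces $M_q^2\ge\beta^2vq\log(T/q)$. Hence $\Prob(E_i)\le Ce^{-\beta^2uL/4}$ by \eqref{eq:peel}. Applying \eqref{eq:sum} to $Y_i=(\beta^2uL/8)\mathbf 1_{E_i}$ gives $\sum_it_i\mathbf 1_{E_i}\ll T$.

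Outside $E_i$ we have $\sigma_i\ge(1-7\beta)\alpha t_i$. Since $\|k\|_1\le\alpha\|t\|_1$ and $\beta$ is arbitrary, we conclude that $\|k-\alpha t\|_1\ll T$.

\step{Step 3: The design stage}
By Lemma~\ref{lem:basic}(i), $|\cost(k)-\alpha L\rho|\ll T$. The initial weights $q^0=\kappa k$ of stage 3 therefore satisfy
\[
\|q^0-u_0t\|_1\ll T,\qquad u_0=\frac{(1-3\alpha)H}{\rho+\alpha H}.
\]
By construction, $\|q^0\|_1\le T/\alpha$ and $n_i\ge\alpha q_i^0$.

Condition on stage 1. The vector $(\sqrt{n_i}\,e_i)_i$ equals $\Pi\zeta$, where $\Pi$ is an orthogonal projection and $\zeta$ has independent $1$-sub-Gaussian entries. So $Q=\sum_i\pi_in_ie_i^2$ is a positive semidefinite quadratic form in $\zeta$ whose eigenvalues $\lambda_j$ are at most $1/N$ and sum to at most one. The identity $e^{\|y\|^2/2}=\E e^{\langle y,\xi\rangle}$, for a standard Gaussian vector $\xi$, gives
\[
\E e^{NQ/4}\le\prod_j(1-N\lambda_j/2)^{-1/2}\le e^{N/2}.
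\]
Thus $Q\ll L$. By Cauchy--Schwarz, $\sum_iq_i^0|e_i|/\Delta_i\le\alpha^{-1}\sqrt{THQ}\ll T$.

Now use \eqref{eq:sigma} in stage 3, with $u=(1-\alpha)u_0$ and $\beta=\alpha/4$. It gives $\sum_i\sigma_i\ll T$, while this stage has at least $\alpha T$ pulls. So all arms reach level $u$ with probability $1-e^{-\omega(L)}$.

\step{Step 4: Conclusion}
Let $v=uL/\log N$ for this last $u$. Suppose that arm $i$ has $|\mu_i-\tau|\ge\epsilon$, and that at some weight $q$ it is at level $u$ with its estimate on the wrong side of $\tau$. Then $|\hat\mu_i-\mu_i|$ is at least both $|\hat\mu_i-\tau|+\epsilon$ and $\Delta_i/2$. Hence
\[
M_q^2\ge vq\log(T/q)\qquad\text{and}\qquad |M_q|\ge q\Delta_i/2 .
\]
Put $\bar q=4ur_it_i$, so that $\bar q/T\le\pi_i^{1-\alpha}$ for large $N$. For $q\le\bar q$, apply \eqref{eq:peel} to the first inequality. For $q>\bar q$, the second has probability at most $2e^{-\bar q\Delta_i^2/8}=2\pi_i^{v/2}$. The total is at most $C\pi_i^{v'}$, where $v'=v(1-\alpha)/(2+2\alpha)$. Using $\rho\le H$ and $\eta=20\alpha$,
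\[
v'\log N\ge\frac{(1-6\alpha)T}{2(\rho+\alpha H)}\ge\frac{(1+\alpha)T}{2(\rho+\eta H)} .
\]
In particular $v'\ge1$, so $\sum_i\pi_i^{v'}\le N^{1-v'}$. Therefore $\E[\mathcal L(T)]\le CN^{1-v'}+e^{-\omega(L)}$. Since $T/(\rho+\eta H)\asymp L\to\infty$, the factor $1+\alpha$ absorbs both $C$ and the last term. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Put $\rho_1=\rho-3\eta H/4\ge\eta H/4$ and $L=T/H$. We prove the bound $(1-o(1))\min\{1,Ne^{-T/2\rho_1}\}$, which implies the theorem. An algorithm may ignore pulls, so we can assume $T\ge\rho_1\log N$. Then $L=\Omega(\log N)$. Fix $\beta>0$ small in terms of $\eta$. Denote the given instance by $\theta^0$ and its means by $\mu_i^0$. The quantities $\Delta_i,H,N,\rho$ refer to this instance.

\step{Step 1: A local prior}
Let
\[
n_i^0=\Delta_i^{-2}\big(\beta L+16\beta^{-2}\log(\Delta_i/\epsilon)\big).
\]
By regularity, $\|n^0\|_1\le2\beta T$. Draw $\theta=\theta^0+V(n^0)^{-1/2}\xi$ with $\xi$ standard Gaussian. The variance of $\mu_i$ is at most $1/n_i^0$, so
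\begin{equation}\label{eq:moves}
\sum_i\Prob\big(|\mu_i-\mu_i^0|>\beta\Delta_i/2\big)\le2e^{-\beta^3L/8}\sum_i\epsilon^2/\Delta_i^2=o(N).
\end{equation}
The final posterior means $m_i$ obey the same bound, by Jensen's inequality for their moment generating functions.

\step{Step 2: The prior stays in the neighborhood}
Let $U$ be the set of $\xi$ for which at most $\beta N/2$ arms move by more than $\beta\Delta_i/2$. By \eqref{eq:moves}, $\Prob(U)\ge1/2$. Suppose $\xi$ gives $\theta\notin\mathcal B_\beta(\theta^0)$, and let $\xi'\in U$. The corresponding means differ by more than $\beta\Delta_i/2$ on at least $\beta N/2$ arms. Hence
\[
\|\xi-\xi'\|^2=\sum_in_i^0(\mu_i-\mu_i')^2\ge\beta^4NL/8 .
\]
Gaussian isoperimetry gives $\Prob(\theta\notin\mathcal B_\beta(\theta^0))\le e^{-\beta^4NL/16}=e^{-\omega(L)}$.

\step{Step 3: Many arms are undersampled}
Let $n$ be the final counts of any algorithm. The posterior is Gaussian with precision matrix $V(n+n^0)$. Put
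\[
b^2=\frac{(1+2\beta)T}{\rho-\eta H/2}\in[L,\,4L/\eta],\qquad S_0=\{i:\ p_i\Delta_i^2<b^2\}.
\]
Adding $b^2/\Delta_i^2$ pulls to each $i\in S_0$ gives a design that meets every target $b^2/\Delta_i^2$. Consequently
\begin{equation}\label{eq:pigeon}
\|n+n^0\|_1+b^2\sum_{i\in S_0}\Delta_i^{-2}\ge b^2\rho .
\end{equation}
So $\sum_{i\in S_0}\Delta_i^{-2}\ge\eta H/2$, and $|S_0|\ge\eta N/2$ because $\Delta_i\ge\epsilon$. Each $j\in S_0$ has $n_j^0/p_j\ge\beta L/b^2\ge\beta\eta/4$. By Lemma~\ref{lem:basic}(ii), any arm $i$ has $|R_{ij}|>\beta$ for at most $\Gamma=4/(\beta^3\eta)$ arms $j\in S_0$.

\step{Step 4: Conclusion}
By Step 1, with probability tending to one, at least $\eta N/4$ arms of $S_0$ have $\hat\Delta_i\le(1+\beta)\Delta_i$. Apply Lemma~\ref{lem:error} to the posterior and these arms, with $(1+\beta)b$ in place of $b$. The average loss is at least
\[
(1-o(1))\min\{1,\ Ne^{-(1+O(\beta))b^2/2}\}\ \ge\ (1-o(1))\min\{1,\ Ne^{-T/2\rho_1}\}
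\]
for small $\beta$. The right side is at least $e^{-O(L)}$. By Step 2, the contribution of $\theta\notin\mathcal B_\eta(\theta^0)$ is negligible in comparison. \qed

\section{Proof of Theorem \ref{thm:random}}\label{app:random}
Let $X$ be the matrix with rows $x_i$, and let $X_S$ consist of the rows in $S$. Standard sub-Gaussian estimates with a union bound \cite{vershynin}, and the smallest singular value bound of \cite{rv}, show that with probability tending to one
\begin{equation}\label{eq:standard}
\|x_i\|^2=1+o(1),\quad \langle x_i,x_j\rangle^2\le\frac{C\Lambda}d,\quad
\|X_S\|^2\le C\Lambda\max\Big(1,\frac{|S|}d\Big),\quad X^\top X\succeq\frac{cK}dI
\end{equation}
for all $i\ne j$ and all $S$. We work on this event and that of Lemma~\ref{lem:rigid}. By the last inequality, $\lambda I$ is dominated by the matrix of a uniform design of size $C\lambda d$. Recall also that $\Lambda^C=o(d)$.

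\step{Step 1: Identities}
Put $P_i=\Delta_i^{-2}$, $P_i'=\max(P_i,g^{-2})$, $y_i=\min(1,\Delta_i^2/g^2)$, $w_i=1-y_i^2$ and $\chi=\sqrt{1-d/K}$. Then $\sum_iy_i=\chi K$, and
\[
H_d=\sum_iw_iP_i=\sum_iP_i'-\frac{\chi K}{g^2}=\sum_iP_i'-\frac{K(K-d)}{\sum_i1/P_i'} .
\]
Cauchy--Schwarz gives $\sum_{i\notin J}P_i'\cdot\sum_i1/P_i'\ge(K-|J|)^2$ for every set $J$. Hence
\begin{equation}\label{eq:Hdlower}
H_d\ge\frac dKH,\qquad\text{and}\qquad H_d\ge\sum_{i\in J}P_i\quad\text{whenever }|J|\le d/2 .
\end{equation}
Both $\rho$ and $H_d$ are homogeneous in $P$, so we may rescale $P$.

\step{Step 2: $\rho\le(1+o(1))H_d$}
Scale so that $H_d=d$. Put $s_*=\chi/g^2$ and $n_i=P_i'-s_*>0$, a design of size $d$. Let $F(x)=\sum_in_i/(n_i+x)$. The numbers $a_i=n_i/(n_i+s_*)=1-\chi y_i$ sum to $d$. Thus $F(s_*)=d$, and $s_*\le1$. Also $a_i\ge1-\chi\ge d/2K$. For each fixed $\beta\in(0,1)$,
\[
F((1-\beta)s_*)-d\ \ge\ \beta\sum_ia_i(1-a_i)\ \ge\ \beta\chi^2d/2 .
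\]
Lemma~\ref{lem:rigid}(c) gives $F(s)\le d+o(d)$, so $s\ge(1-o(1))s_*$. By Lemma~\ref{lem:rigid}(b), all but $\Lambda^C$ arms have $p_i\ge(1-o(1))P_i$.

Add $s_*$ pulls to each exceptional arm, and replace the ridge $\Lambda^{-1}I$ by a uniform design. Both changes cost $o(d)$. Multiplying the resulting design by $1+o(1)$ meets all the targets.

\step{Step 3: $H_d\le(1+o(1))\rho$}
Scale so that $\rho=d$, and let $n$ attain $\cost(P)$. Adding the ridge can only increase precisions. So Lemma~\ref{lem:rigid}(a) and (b) give
\[
H_d=\sum_iw_iP_i\le(1+o(1))\sum_iw_i(n_i+s)+o(d).
\]
With $a_i=n_i/(n_i+s)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:dual}
\sum_i\big[n_i-w_i(n_i+s)\big]=s\Big(\sum_i\frac{y_i^2}{1-a_i}-K\Big)\ \ge\ sK\,\frac{\sum_ia_i-d}{K-\sum_ia_i}.
\end{equation}
By Lemma~\ref{lem:rigid}(a) and (c), $s(\sum_ia_i-d)=o(d)$. Since $K\ge(1+c)d$, the right side of \eqref{eq:dual} is at least $-o(d)$. Thus $H_d\le d+o(d)$, which completes part (a).

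\step{Step 4: The case $N=O(d)$}
If $K=O(d)$, the first inequality in \eqref{eq:Hdlower} gives $H_d=\Omega(H)$. If the instances are dense, the second gives the same, with $J$ a set of $\Omega(N)$ arms of gap at most $2\epsilon$. Now apply part (a), and Theorems~\ref{thm:upper} and~\ref{thm:lower} with a smaller $\eta$.

\step{Step 5: The case $N/d\to\infty$}
Here $K/d\to\infty$, so the instances are dense. A design of size $d$ has at most $d/\beta$ entries above $\beta$. By Lemma~\ref{lem:rigid} and rescaling, every design of size $T'$ has
\begin{equation}\label{eq:flat}
p_i\le(1+2\beta)T'/d\qquad\text{for all but }o(N)\text{ arms}.
\end{equation}
With density, this gives $\rho\ge(1-o(1))d/\epsilon^2$. Also $\rho\le d/\epsilon^2$ by \cite{kw}. So $H_d\sim d/\epsilon^2$. Put $L=T\epsilon^2/d$. As before, we may assume $L\ge\log N$ for both bounds. Regularity implies $\epsilon^2=o(\log N)$, so $T/d\to\infty$.

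For the upper bound we use the rounding theorem of \cite{allenzhu}. If $T\ge Cd/\beta^2$, then any design $n$ of size $T$ has an integer version $n'$ of size at most $T$ with $V(n')\succeq(1-\beta)V(n)$. Applied to the Kiefer--Wolfowitz design, it gives $p_i\ge(1-\beta)T/d$ for all $i$. The least-squares labels then fail with probability at most
\[
\sum_{i:\,|\mu_i-\tau|\ge\epsilon}e^{-(1-\beta)L(\mu_i-\tau)^2/2\epsilon^2}\ \le\ 4Ne^{-(1-\beta)L/2}.
\]
Here we used $e^{-ax^2}\le e^{-a}/x^2$ for $a,x\ge1$, and $|\mu_i-\tau|\ge\Delta_i/2$.

For the lower bound we repeat Appendix~\ref{app:lower} with prior precision $(\beta T/d)I$.
\begin{itemize}
\item Each $\mu_i$ has prior variance at most $2\epsilon^2/(\beta L)$, so the sum in \eqref{eq:moves} is again $o(N)$.
\item In Step 2, apply \eqref{eq:standard} to the set of at least $\beta N/2\ge d$ arms whose means differ. This gives $\|\xi-\xi'\|^2\ge cLd/\Lambda=\omega(L)$.
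\item The prior precision is dominated by a design of size $C\beta T$. By \eqref{eq:flat} and density, there is a set $S_0$ of $\Omega(N)$ arms with $\Delta_i\le(1+\beta)\epsilon$ and $p_i\le(1+O(\beta))T/d$.
\item The posterior covariance is at most $(d/\beta T)I$. By \eqref{eq:standard}, $\sum_{j\in S}R_{ij}^2=O(\Lambda)$ for $i\in S_0$ and every $S\subseteq S_0$ with $|S|\le d$. Hence we may take $\Gamma=O(\Lambda)=N^{o(1)}$.
\end{itemize}
Lemma~\ref{lem:error} now gives the bound $(1-o(1))\min\{1,Ne^{-(1+O(\beta))L/2}\}$. Taking $\beta$ small completes both bounds. \qed

\section{Proof of Theorem \ref{thm:apt}}\label{app:apt}
All limits are in probability. Given $\theta$, the means are i.i.d., and by the central limit theorem their empirical law tends to $\mathcal N(0,1)$. So the instances are regular, $N\asymp K$, and $\rho/K\to h_*$ by Theorem~\ref{thm:random}(a). The claim for DesignAPT follows from Theorem~\ref{thm:upper}.

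The posterior precision matrix is $I+V((T_i)_i)$. After division by $\Lambda$, it has the form treated in Lemma~\ref{lem:rigid}, with $n_i=T_i/\Lambda$.

\step{Step 1: Criteria for success and failure}
The smaller of the two posterior error probabilities of arm $i$ is at most $e^{-p_i\hat\Delta_i^2/2}$, and the ridge label attains it. It is the minimum of two martingales, hence a supermartingale. So the loss at time $T$ tends to zero if $\sum_ie^{-p_i\hat\Delta_i^2/2}\to0$ at a stopping time that precedes $T$ with probability tending to one.

Conversely, consider a stopping time that follows $T$ with probability tending to one. Suppose that at this time $\Omega(K)$ arms have $p_i\hat\Delta_i^2\le(1-c)\Lambda$ and $T_i\ge c\Lambda$. These arms have $T_i/p_i\ge c\epsilon^2$, so Lemma~\ref{lem:basic}(ii) gives $\Gamma=O(1)$. By Lemma~\ref{lem:error} with small $\beta$, the loss tends to one.

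\step{Step 2: The allocation of LinearAPT}
Fix $u>0$ and let the algorithm run beyond $T$. Let $t(u)$ be the first time $t\ge K$ at which $\min_iT_i\hat\Delta_i^2\ge u\Lambda$. Until then every count is at most $u\Lambda/\epsilon^2+1$.

Call arm $i$ \emph{typical} if $|m_i|\le\Lambda^{1/8}$ at all times, and $|m_i-\mu_i|\le\Lambda^{-1/8}$ whenever $T_i\ge\sqrt\Lambda$. The process $m_i$ is a martingale closed by $\mu_i$, and $p_i\ge T_i$. Apply Doob's $L^2$ inequality from time zero, and from the first time that $T_i\ge\sqrt\Lambda$. It shows that arm $i$ is atypical with probability $O(\Lambda^{-1/4})$.

At time $t(u)$ a typical arm has $T_i\ge u\Lambda/\hat\Delta_i^2>\sqrt\Lambda+1$. Just before its last pull it had $T_i\hat\Delta_i^2<u\Lambda$. Therefore $T_i=(u+o(1))\Lambda/\Delta_i^2$, and summing over the arms gives $t(u)\sim uhK\Lambda$. Lemma~\ref{lem:rigid}(c) now reads
\[
\E\frac{u}{u+s\Delta^2}=\gamma\Big(1-\frac1{\Lambda s}\Big)+o(1),
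\]
where the expectation is over $\Delta$. Since $\gamma<1$, this keeps $s$ away from zero. Hence $s\to uz$.

\step{Step 3: The threshold of LinearAPT}
Suppose $\kappa>h/(1+z\epsilon^2)$, and choose $u<\kappa/h$ with $u(1+z\epsilon^2)>1$. At time $t(u)$ all arms have $p_i\hat\Delta_i^2\ge u\Lambda$. By Lemma~\ref{lem:rigid}(b) and $\hat\Delta_i\ge\epsilon$, all but $\Lambda^C$ of them have $p_i\hat\Delta_i^2\ge(1-o(1))u(1+z\epsilon^2)\Lambda$. Thus
\[
\sum_ie^{-p_i\hat\Delta_i^2/2}\le K^{1-u(1+z\epsilon^2)+o(1)}+\Lambda^CK^{-u}\to0 .
\]
Suppose instead $\kappa<h/(1+z\epsilon^2)$, and choose $u>\kappa/h$ with $u(1+z\epsilon^2)<1$. At time $t(u)$, typical non-exceptional arms have $p_i\hat\Delta_i^2\sim u(1+z\Delta_i^2)\Lambda$. There are $\Omega(K)$ of them with $\Delta_i$ close enough to $\epsilon$ for the failure criterion to apply.

\step{Step 4: The remaining claims}
For Uniform, Lemma~\ref{lem:rigid} gives $p_i\sim\kappa\Lambda/\gamma$ outside $\Lambda^C$ arms, and $p_i\ge T_i\sim\kappa\Lambda$ for all arms. The two arguments of Step 3 give the threshold $\gamma/\epsilon^2$.

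For an arbitrary algorithm with $\kappa<h_*$, choose $\beta>0$ with $\kappa+\beta<(1-2\beta)h_*$. After it stops, pull each arm $\lceil\beta\Lambda\rceil$ more times. The prior precision $I$ is dominated by a design of size $O(d)$. So the argument for \eqref{eq:pigeon}, with $b^2=(1-2\beta)\Lambda$, yields $\Omega(K)$ arms with $p_i\Delta_i^2<b^2$. Since $\E(m_i-\mu_i)^2\le1/(\beta\Lambda)$, all but $o(K)$ arms have $\hat\Delta_i\sim\Delta_i$. The failure criterion applies.

Finally, put $u=1/(1+z\epsilon^2)$, $n=u\Delta^{-2}$ and $s=uz$, so that $\E[n/(n+s)]=\gamma$. Inequality \eqref{eq:dual}, with expectations in place of averages, gives $uh\ge\E[w(n+s)]$ for $w=(1-\Delta^4/g^4)_+$. Since $n+s>\Delta^{-2}$ almost surely, $uh>\E[w\Delta^{-2}]=h_*$. Clearly $uh<h$. Also
\[
\gamma=\E\frac{\Delta^{-2}}{\Delta^{-2}+z}>\frac{h}{\epsilon^{-2}+z}=\epsilon^2uh ,
\]
which is the last inequality. \qed

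\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}
We use the event \eqref{eq:standard}. We have $p_i=\min\{w^\top Vw:\langle x_i,w\rangle=1\}\ge n_i$, and the choice $w=x_i/\|x_i\|^2$ gives $p_i\le n_i+C\Lambda$. Moreover $\Lambda^{-1}\le s\le\tr V/d$. This proves (a).

Next, $\sum_in_i/p_i=\tr(V^{-1}V(n))=d(1-1/(\Lambda s))$. Both $n_i/p_i$ and $n_i/(n_i+s)$ lie in $[0,1]$, so (c) follows from (b). It remains to prove (b).

\step{Step 1: Reduction to a finite family}
Round each $n_i$, independently and without bias, to an adjacent multiple $n_i'$ of $\Lambda^{-6}$. Then $\operatorname{Var}n_i'\le\Lambda^{-6}n_i$. The matrices $(n_i'-n_i)V^{-1/2}x_ix_i^\top V^{-1/2}$ have norm at most $2\Lambda^{-5}$, and their variances sum to at most $2\Lambda^{-5}I$. By the matrix Bernstein inequality \cite{vershynin} and Markov's inequality, some rounding has size at most $2Ad$ and changes $V$ by a factor $1+O(\Lambda^{-2})$ in the semidefinite order.

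Such a change preserves (b). It therefore suffices to treat grid designs of size at most $2Ad$. There are $\exp(O(d\Lambda^7))$ of them, each supported on $O(d\Lambda^6)$ arms.

\step{Step 2: One design}
Fix a grid design. Call arm $i$ \emph{heavy} if $n_i>\Lambda^2$, and \emph{light} otherwise. Heavy arms satisfy (b) because of (a). Condition on the heavy rows of $X$.

For a light arm, put $V_{-i}=V-n_ix_ix_i^\top$. The Sherman--Morrison formula gives
\[
1/p_i=f_i(x_i^\top V_{-i}^{-1}x_i),\qquad f_i(x)=\frac{x}{1+n_ix}.
\]
The function $f_i$ is $1$-Lipschitz on $\mathbb R_+$, and $f_i(1/s)=1/(n_i+s)$. The matrix $V_{-i}^{-1}$ is independent of $x_i$ and has norm at most $\Lambda$. Its trace differs from $\tr V^{-1}$ by at most $\Lambda$. By the Hanson--Wright inequality \cite{vershynin},
\begin{equation}\label{eq:good}
\big|1/p_i-1/(n_i+s)\big|\le d^{-1/3}
\end{equation}
except with probability $2\exp(-cd^{1/3}/\Lambda^2)=o(1/K)$.

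Let $\mathcal G$ be the set of choices of the light rows for which \eqref{eq:good} holds for all light arms, and the bound on $\|X_S\|$ in \eqref{eq:standard} holds for all sets of light arms. Its conditional probability is at least $1/2$.

\step{Step 3: All designs}
For a product of laws satisfying a logarithmic Sobolev inequality, the Euclidean distance to a set of probability at least $1/2$ exceeds $r$ with probability at most $Ce^{-cr^2}$ \cite{ledoux}. Apply this to the entries of $\sqrt d\,X$ in the light rows. Except with probability $Ce^{-cd\Lambda^8}$, there is a matrix $X'$ with the same heavy rows as $X$, with light rows in $\mathcal G$, and with $\|X-X'\|_F\le\Lambda^4$. By a union bound, with probability tending to one such an $X'$ exists for every grid design.

\step{Step 4: Conclusion}
Use primes for quantities computed from $X'$. The difference $V-V'$ involves only $O(d\Lambda^6)$ light rows, each of weight at most $\Lambda^2$. The submatrix bounds give $\|V-V'\|_F\le\Lambda^C$. Both inverses have norm at most $\Lambda$, so
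\[
\|V^{-1}-V'^{-1}\|_F\le\Lambda^C,\qquad |1/s-1/s'|\le\Lambda^C/\sqrt d .
\]
For any set $S$ of at most $d$ light arms, it follows that
\[
\sum_{i\in S}\Big(\frac1{p_i}-\frac1{p_i'}\Big)^2\le\big\|X_SV^{-1}X_S^\top-X_S'V'^{-1}X_S'^\top\big\|_F^2\le\Lambda^C .
\]
So at most $\Lambda^{C+6}$ arms of $S$ have $|1/p_i-1/p_i'|>\Lambda^{-3}$. Since $\Lambda^{C+6}<d$ and $S$ is arbitrary, this also bounds the total number of such light arms.

Every other light arm has $|1/p_i-1/(n_i+s)|\le2\Lambda^{-3}$, by \eqref{eq:good} for $X'$. As $n_i+s\le2\Lambda^2$ for light arms, this is (b). \qed

\end{document}
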